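# Exact Prediction Rates for Function-on-Function Linear Regression by Signal Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

The signal compression method of Luo and Qi (2017) predicts a response curve from uncorrelated scores, obtained one at a time from a penalized eigenvalue problem. Its convergence rate with a growing number of scores was left open. We determine the worst-case prediction error of the best-tuned method up to constant factors. We assume Gaussian predictors and noise, signal classes defined by two polynomial decay conditions, and a quadratic penalty relative to which the predictor eigenvalues $\kappa_j$ decay regularly. No eigenvalue gaps are needed.

The answer depends on the effective rank of the noise. Above an explicit power of the sample size, the method attains the minimax rate with the smallest possible order of scores. Polynomially above this level, for compressible signals, it beats principal component regression and partial least squares by a power of the sample size. Far below it, if $\kappa_j$ decays polynomially, no choice of the penalty weight, the number of scores or the response smoothing attains the rate of principal component regression. For bounded effective rank, the method attains the minimax rate if and only if $\kappa_{Lj}\le\kappa_j/j$ for some integer $L$ and all large $j$.

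## 1 Introduction

In regression between curves, the unknown coefficient is a surface, and much depends on the expansion used to represent it. See Ramsay and Silverman (2005) for background. We study the model

$$Y(t)=\beta_0(t)+F(t)+\varepsilon(t),\qquad F(t)=\int_0^1\beta(t,s)X(s)\,ds,\qquad 0\le t\le1,\tag{1.1}$$

where $X$ and $\varepsilon$ are independent and centered. Optimal rates are known for estimators based on principal components (Crambes and Mas, 2013; Imaizumi and Kato, 2018) and on reproducing kernel penalties (Lian, 2015; Sun et al., 2018).

Luo and Qi (2017) proposed to estimate the Karhunen–Loève expansion of the signal $F$ itself. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be its eigenvalues. Assuming moment conditions and simple eigenvalues, they bound the excess prediction error with $K$ components by $\sum_{k>K}\sigma_k^2+M_Kn^{-1/2}$. The dependence of $M_K$ on $K$ is not explicit, and they note that this leaves both the order of $K$ and the convergence rate undetermined. They also argue, at the population level, that their correlation criterion improves on principal components and on the covariance criterion of partial least squares. Luo and Qi (2026) make the same comparison for multivariate responses. We ask when this advantage survives estimation.

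The difficulty is that their criterion is penalized while their orthogonality constraint is not. The components are therefore not eigenvectors of one generalized eigenvalue problem, and the theory of reduced rank regression and its ridge version does not apply (Bunea et al., 2011; Mukherjee and Zhu, 2011; Brogat-Motte et al., 2022). With infinite penalty weight, the method becomes the SIMPLS form of partial least squares (de Jong, 1993). Sundberg (1993) describes a similar continuum for the first component with a scalar response. For scalar responses, the closest results concern conjugate gradients and rest on orthogonal polynomials (Nemirovskii, 1986; Blanchard and Krämer, 2016; Babii et al., 2024; Hucker and Reiß, 2024). Here every step also selects a direction in the response space, and we use a matrix differential equation instead.

To describe the results, suppose that $X$ and $\varepsilon$ are Gaussian and that the eigenvalues of $X$ relative to the penalty have order $j^{-a}$, with $a>1$. Suppose that $J$ predictor scores approximate $F$ with mean squared error $J^{-b}$, and that $K$ of its own components do so with error $K^{-c}$, where $1<b\le c$. Let the noise covariance have trace at most one and norm at most $1/q$. Thus $q$ is an effective rank: it is bounded for a fixed noise process, and it is the number of grid points for white noise on a grid. Put

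$$\rho_n=n^{-\frac b{b+1}},\qquad q_n=n^{\frac b{c(b+1)}},\qquad \rho_{n,q}=n^{-\frac c{c+1}}+\rho_n\,(q_n/q)^{\frac b{b+1+b/c}}.\tag{1.2}$$

The number $q_n$ counts the signal components needed to reach error $\rho_n$. We prove the following worst-case rates.

| | $q\le q_n$ | $q\ge q_n$ |
|---|---|---|
| Minimax rate | $\rho_n$ | $\rho_{n,q}$ |
| Principal component regression | $\rho_n$ | $\rho_n$ |
| Best-tuned signal compression | $\rho_n(q_n/q)^{b/(ab+a+b/c)}$ | $\rho_{n,q}$ |

So for $c>b$, signal compression gains when the noise has many more effective dimensions than the signal has relevant components, and it loses in the opposite case. The last row comes from a single formula that covers general penalties and penalty weights.

Section 2 states the results, Section 3 treats tuning, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Signal compression approach

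We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\preceq$ for the semidefinite order. An expression such as $1(N>x)$ denotes a spectral projection.

### 2.1 Signal compression for one functional predictor

Let $\mathcal H$ be a separable Hilbert space, densely and continuously embedded in $L^2[0,1]$, whose squared norm is the penalty. Luo and Qi use $\int\psi^2+\tau\int(\psi'')^2$. We identify $X$ with the element of $\mathcal H$ that represents $\psi\mapsto\int X\psi$.

We observe $n+1$ independent pairs. Centering followed by a Helmert transformation gives $n$ pairs $(x_i,y_i)$ with the same sums of squares and products. For Gaussian data these are independent observations from (1.1) with $\beta_0=0$. Define $A:\mathcal H\to\mathbb R^n$ and $\mathbf Y:L^2[0,1]\to\mathbb R^n$ by

$$A\psi=n^{-1/2}(\langle x_i,\psi\rangle)_{i\le n},\qquad \mathbf Y\phi=n^{-1/2}(\langle y_i,\phi\rangle)_{i\le n}.$$

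Put $\widehat\Sigma=A^*A$ and $G=AA^*$. The matrix $G$ is almost surely invertible under the conditions of Section 2.2.

For $0<\lambda\le\infty$, the function $\widehat\psi_k$ solves

$$\max_\psi\ \frac{\|\mathbf Y^*A\psi\|^2}{\lambda^{-1}\|A\psi\|^2+\|\psi\|_{\mathcal H}^2}\quad\text{subject to}\quad\|A\psi\|=1,\quad A\psi\perp A\widehat\psi_l\ \ (l<k).\tag{2.1}$$

Up to scaling, this is problem (2.8) of Luo and Qi (2017). The case $\lambda=\infty$ is SIMPLS in $\mathcal H$. The solution of $A\psi=t$ with least norm is $A^*G^{-1}t$. Hence the orthonormal scores $t_k=A\widehat\psi_k$ successively maximize

$$\frac{\|\mathbf Y^*t\|^2}{\langle t,Nt\rangle},\qquad N=G^{-1}+\lambda^{-1}I.\tag{2.2}$$

Ties may be broken arbitrarily. Denote the $k$-th maximum by $1/s_k$, so that $0<s_1\le\cdots\le s_n\le\infty$.

Let $P$ be the projection onto $t_1,\dots,t_K$. The estimated signal is

$$\widehat F(x)=\Psi^*x,\qquad\Psi=A^*G^{-1}P\,\mathbf YS_\eta .$$

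Here $S_\eta\phi$ minimizes $\|\phi-h\|^2+\eta\|h''\|^2$ over $h$, and $S_0=I$. The smoother $S_\eta$ is diagonal in an orthonormal basis $\zeta_1,\zeta_2,\dots$ that does not depend on $\eta$, with nonincreasing eigenvalues in $(0,1]$.

Thresholding the criterion at $1/u$ gives the projection $P_u=\sum_{s_k\le u}t_kt_k^{\mathrm T}$. Our first theorem concerns this rule. It holds for every positive definite $N$ and every $\mathbf Y$.

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf Y=Z+R$ with $RR^*\preceq\delta^2N$, and let $u>0$ satisfy $u\delta^2\le1/C_0$. Define*

$$\Phi(v)=\inf_{r\in\{0,1,\dots\},\ x>0}\Big\{\min_{\operatorname{rank}D\le r}\|Z-D\|_2^2+\|1(N>x)Z\|_2^2+\frac{rx}v\Big\}.$$

*(a) We have*

$$u\|P_u\mathbf Y-Z\|_2^2+\operatorname{tr}(P_uN)\le C_0\int_0^u\Phi(v)\,dv.$$

*(b) If $T>0$ and $T\ge\operatorname{tr}(P_uN)$, then*

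$$\|1(N>2T)N^{1/2}P_u\mathbf Y\|_2\le2T\delta+(2T)^{1/2}\|1(N>2T)Z\|_2.$$

Part (a) bounds the fitting error. Since $N\succeq\lambda^{-1}I$, it also bounds the number of components. Part (b) controls the rough part of the fit, which matters for new observations.

### 2.2 Asymptotic theory

Let $\Sigma$ be the covariance operator of $X$ in $\mathcal H$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots>0$ and eigenvectors $e_j$. This is the simultaneous diagonalization of covariance and penalty used by Yuan and Cai (2010). We can write

$$X=\sum_j\kappa_j^{1/2}\xi_je_j,\qquad F=\sum_j\xi_jf_j,$$

with uncorrelated standardized $\xi_j$ and with $f_j\in L^2[0,1]$. We assume the following.

**(C1)** $X$ is Gaussian, and $\kappa_j\le A_0(i/j)^{a_0}\kappa_i$ for all $i\le j$, where $A_0\ge1$ and $a_0>1$.

**(C2)** $\sum_{j\ge J}\|f_j\|^2\le J^{-b}$ and $\sum_{k\ge K}\sigma_k^2\le K^{-c}$ for all $J,K\ge1$, where $1<b\le c<\infty$.

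**(C3)** $\varepsilon$ is Gaussian with covariance $\Gamma$, where $\operatorname{tr}\Gamma\le1$ and $\|\Gamma\|\le1/q$. The integer $q\ge1$ may depend on $n$.

Condition (C1) allows both polynomial and exponential decay. The first half of (C2) implies the second when $c=b$, so $c>b$ expresses compressibility. For a given law of $X$, let $\mathcal M_q$ be the set of models satisfying (C2) and (C3).

Our loss is

$$\mathcal L=\mathbb E\{\|\widehat F(X_{\rm new})-F_{\rm new}\|^2\mid\text{data}\}.$$

The excess prediction error is $\mathcal L$ plus a nonnegative intercept term. With the least squares intercept, that term has conditional mean $(\mathcal L+\operatorname{tr}\Gamma)/(n+1)$, so it does not affect our rates.

Put $r_J=\lceil J^{b/c}\rceil$ and $\omega_j=\min(\kappa_j,\lambda)$, and define

$$\nu_\lambda(J)=\max_{1\le m\le n}\min\Big\{m,\ r_J\frac{\omega_m}{\omega_J}\Big(1+\frac mq\Big)\Big\},\qquad J(\lambda)=\max\{J:J^b\nu_\lambda(J)\le n\}.\tag{2.3}$$

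The function $\nu_\lambda$ is nondecreasing, with values in $[1,n]$. Also

$$\omega_m/\omega_J\ge\min(1,\kappa_m/\kappa_J),\quad\text{with equality when }\lambda=\kappa_J.\tag{2.4}$$

Hence $J_*=\max_\lambda J(\lambda)$ is attained at $\lambda=\kappa_{J_*}$.

**Theorem 2.2.** *Assume (C1) and let $0<\alpha<1$. There are constants $C,C_1,n_0$, depending only on $\alpha,A_0,a_0,b,c$, such that the following hold for all $n\ge n_0$ and all $q$.*

*(a) Let $\kappa_{\lceil n^{c/(c+1)}\rceil}\le\lambda\le\infty$ be nonrandom, $J=J(\lambda)$ and $\eta=0$. Retain the $\widehat K$ components with $1/s_k\ge C_1J^{-b}\omega_J/r_J$. In every model in $\mathcal M_q$, with probability at least $1-\alpha$,*

$$\mathcal L\le CJ(\lambda)^{-b},\qquad\widehat K\le Cr_J\max(1,\lambda/\kappa_J).$$

*The permitted range of $\lambda$ contains $\kappa_{J_*}$.*

*(b) For each $\lambda\in(0,\infty]$ there is a model in $\mathcal M_q$ in which $\inf_{K,\eta}\mathcal L\ge J(\lambda)^{-b}/C$ with probability at least $1-\alpha$.*

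*(c) There is a model in $\mathcal M_q$ in which $\inf_{\lambda,K,\eta}\mathcal L\ge J_*^{-b}/C$ with probability at least $1-\alpha$.*

Thus $J_*^{-b}$ is the exact rate of the best-tuned method. The infimum in (c) is inside the probability, so (c) covers every data-dependent choice of $(\lambda,K,\eta)$.

Formula (2.3) has a simple reading. To capture $r_J$ signal components located near $e_J$, the algorithm must go down to the criterion value $J^{-b}\omega_J/r_J$. The noise along the first $m$ predictor scores has value about $\omega_m(1+m/q)/n$, and it costs $m/n$ once fitted. The inequality defining $J(\lambda)$ says that, for every $m$, this noise either comes after the signal or is cheap.

At $\lambda=\kappa_{J_*}$ the method uses $O(J_*^{b/c})$ components, and no estimator can reach the same error with a smaller order. Indeed, (C2) holds for a signal in $\xi_1,\dots,\xi_{2K}$ with $2K$ equal eigenvalues summing to $(2K)^{-c}$. Every predictor with $K$ components misses at least half of that sum.

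The next theorem gives the benchmarks. A *linear smoother* has the form $\widehat F(x)=\sum_il_i(x)y_i$, with square integrable scalar weights that depend only on the predictors. Examples are principal component regression and ridge regression with nonrandom tuning.

**Theorem 2.3.** *Assume (C1). For all large $n$ and all $q$, the following hold with $C$ as in Theorem 2.2.*

*(a) Every estimator has $\mathcal L\ge\min(\rho_n,\rho_{n,q})/C$ with probability at least $1/7$ in some model in $\mathcal M_q$.*

*(b) Every linear smoother has $\mathcal L\ge\rho_n/C$ with probability at least $1/168$ in some model in $\mathcal M_q$.*

*(c) Regression on the principal components of $\widehat\Sigma$, with a suitable nonrandom eigenvalue cutoff, has $\mathcal L\le C\rho_n$ with probability at least $1-\alpha$ in every model in $\mathcal M_q$.*

**Corollary 2.4.** *Assume (C1).*

*(a) If $q\ge q_n$, then $J_*^{-b}\asymp\rho_{n,q}$, which is the minimax rate.*

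*(b) If $\kappa_j\asymp j^{-a}$ and $q\le q_n$, then $J_*^{-b}\asymp\rho_n(q_n/q)^{b/(ab+a+b/c)}$.*

*(c) If $\kappa_j\asymp j^{-a}$, then for all $q$ the rate of partial least squares is*

$$J(\infty)^{-b}\asymp n^{-b/\{b+(a+b/c)/(a+1)\}}+\rho_n(q_n/q)^{b/(ab+a+b/c)}.$$

*(d) Fix $q$ and the sequence $(\kappa_j)$. Then $J_*^{-b}=O(\rho_n)$ if and only if, for some integer $L$,*

$$\kappa_{Lj}\le\kappa_j/j\quad\text{for all large }j.\tag{2.5}$$

Suppose that $c>b$ and that $q/q_n$ grows polynomially. Then signal compression beats every linear smoother, and also partial least squares, by a power of $n$. The second comparison needs only (C1), because the lower bound in (c) then holds with $a=a_0$. When $q\ge n^{c/\{b(c+1)\}}$, the rate is

$$n^{-c/(c+1)}\asymp\min_K(K^{-c}+K/n).$$

This is the rate of function-on-scalar regression on the true signal scores, the reduction that motivated the method.

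For bounded $q$ the comparison with principal components is reversed. For example, take a Brownian predictor and the $L^2$ penalty, so that $a=2$, and let $b=c=2$. Signal compression has rate $n^{-4/7}$, while principal component regression has rate $n^{-2/3}$.

Part (d) says exactly which penalties remove this loss. Condition (2.5) holds for $\kappa_j=\exp(-\gamma\log^2j)$ with any $\gamma>0$, and it fails under polynomial decay. Consider a stationary periodic predictor with polynomially decaying spectrum, and periodic penalties, which have the Fourier scores in common. A derivative penalty of any fixed order fails (2.5). A penalty with exponentially growing Fourier weights satisfies it.

### 2.3 Multiple functional predictors

For predictors $X_1,\dots,X_Q$, let $\mathcal H$ be the direct sum of their penalty spaces. Problem (2.13) of Luo and Qi (2017) is then (2.1). Our proofs use only the Hilbert space structure of $\mathcal H$. All results therefore hold when the predictors are jointly Gaussian and the eigenvalues of their joint covariance satisfy (C1). The predictors may be correlated.

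## 3 Choice of the number of components and tuning parameters

The tuning in Theorem 2.2(a) involves $b$, $c$, $q$ and $\kappa_j$. Validation removes the need to know them.

Let $\widehat\kappa_1\ge\cdots\ge\widehat\kappa_n$ be the eigenvalues of $G$. Take $\eta=0$ and $0\le K\le n$. Let $\lambda$ range over the integer powers of two that lie within a factor $n$ of some $\widehat\kappa_j$. Choose the pair $(\lambda,K)$ with the least squared error on an independent centered sample of the same size.

**Proposition 3.1.** *Under (C1)–(C3), for all large $n$, this choice has $\mathcal L\le CJ_*^{-b}$ with probability at least $1-\alpha$.*

## 4 Discussion

The population advantage of signal compression becomes an advantage in rate when the noise is spread over enough response directions. When the noise is concentrated, the algorithm fits it before reaching the weaker signal components. Under polynomial eigenvalue decay, the penalty weight cannot prevent this.

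The rates are worst-case statements, and the unfavorable models depend on $n$. Condition (C2) imposes no smoothness in $t$. Over classes with such smoothness, the smoother $S_\eta$ may improve the rates. The Gaussian assumptions are stronger than the moment conditions of Luo and Qi (2017), although Theorem 2.1 needs no distributional assumption. Finally, Proposition 3.1 controls the error of the validated estimator but not its number of components.

## Appendix: Proofs

### A.1 A differential equation for the scores

For any operator $Z$ with values in $\mathbb R^n$, write $Z_v=(I-P_v)Z$.

**Lemma A.1.** *For every $u\ge0$,*

$$N_u:=N-\int_0^u\mathbf Y_v\mathbf Y_v^*\,dv=(I-P_u)(N-u\mathbf Y\mathbf Y^*)(I-P_u)\succeq0.$$

*Proof.* If $s_k<\infty$, the quadratic form $N-s_k\mathbf Y\mathbf Y^*$ is nonnegative on the span of $t_k,\dots,t_n$ and vanishes at $t_k$. Hence

$$\langle t_l,Nt_k\rangle=s_k\langle t_l,\mathbf Y\mathbf Y^*t_k\rangle\qquad(l\ge k).$$

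In the basis $(t_k)$, the integral has entries $\min(u,s_k,s_l)\langle t_l,\mathbf Y\mathbf Y^*t_k\rangle$. This proves the identity. Positivity holds because (2.2) is at most $1/u$ on the range of $I-P_u$. ∎

This is a matrix analogue of the classical representation of a Jacobi matrix by a string with point masses (Kac and Krein, 1974).

### A.2 Proof of Theorem 2.1

In this subsection $C$ is absolute, and we may assume $u\delta^2\le1/16$. Put

$$d(v)=\|Z_v\|_2^2,\qquad\mathcal I=\int_0^ud(v)\,dv=\sum_k\min(s_k,u)\|Z^*t_k\|^2.$$

The function $d$ is nonincreasing.

*Step 1: reduction to $\mathcal I$.* If $s_k\le u$, then

$$\|R^*t_k\|^2\le\delta^2s_k\|\mathbf Y^*t_k\|^2\le\|\mathbf Y^*t_k\|^2/4,$$

so $\|\mathbf Y^*t_k\|\le2\|Z^*t_k\|$. It follows that

$$\operatorname{tr}(P_uN)=\sum_{s_k\le u}s_k\|\mathbf Y^*t_k\|^2\le4\mathcal I,$$

$$\|P_u\mathbf Y-Z\|_2^2=d(u)+\|P_uR\|_2^2\le\mathcal I/u+4\delta^2\mathcal I.$$

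For (a), it therefore suffices to prove $\mathcal I\le C\int_0^u\Phi$.

*Step 2: factoring the residual.* Let $v\le u$. By Lemma A.1,

$$R_vR_v^*\preceq\delta^2(N_v+v\mathbf Y_v\mathbf Y_v^*)\preceq\delta^2(N_v+2vZ_vZ_v^*+2vR_vR_v^*).$$

Thus $R_vR_v^*\preceq2\delta^2N_v+4v\delta^2Z_vZ_v^*$.

If $UU^*\preceq VV^*$, then $U$ is $V$ times a contraction (Douglas, 1966). Applying this with the block operator $V=(\sqrt2\,\delta N_v^{1/2},\ 2\delta\sqrt v\,Z_v)$ gives

$$\mathbf Y_v=Z_v(I+\Theta)+W,\qquad\|\Theta\|\le2\delta\sqrt v\le\tfrac12,\qquad WW^*\preceq2\delta^2N_v.\tag{A.1}$$

*Step 3: a decreasing quantity.* Fix $x>0$ and let $H=H_v=x(xI+N_v)^{-1}$. This matrix is continuous in $v$, commutes with $P_v$, and is the identity on the range of $P_v$. Except at the points $s_k$,

$$H'=x^{-1}H\mathbf Y_v\mathbf Y_v^*H.$$

Also $\|H^{1/2}W\|^2\le2\delta^2x$. Define

$$p(v)=\operatorname{tr}\{Z^*(I-H)Z\},\qquad U_v=Z_v^*HZ_v.$$

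Then $0\le p\le d$ and $-xp'=\|Z_v^*H\mathbf Y_v\|_2^2$. By (A.1), $Z_v^*H\mathbf Y_v=U_v(I+\Theta)+Z_v^*HW$. Hence

$$\|U_v\|_2^2\le16x\{-p'(v)+\delta^2d(v)\}.\tag{A.2}$$

*Step 4: little mass moves to large eigenvalues of $N_v$.* Fix a smooth, compactly supported function $\varphi$ that is nonincreasing on $[0,\infty)$, equals one on $[0,1/3]$ and vanishes on $[1/2,\infty)$. Let

$$g(v)=\operatorname{tr}\{Z^*\varphi(H_v)Z\}=\operatorname{tr}\{Z_v^*\varphi(H_v)Z_v\}.$$

This function is continuous, and $g(0)\le\|1(N>x)Z\|_2^2$.

Work in an eigenbasis of $H_v$, with eigenvalues $h_i$. The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) states that the derivative of $\varphi(H_v)$ has entries $\varphi[h_i,h_j]H'_{ij}$, where $\varphi[\cdot,\cdot]$ is the divided difference. Let a tilde denote left multiplication by $H^{1/2}$. Then

$$xg'=\sum_{i,j}\varphi[h_i,h_j]\,(\widetilde Z_v\widetilde Z_v^*)_{ij}\,(\widetilde{\mathbf Y}_v\widetilde{\mathbf Y}_v^*)_{ij}.$$

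By (A.1), $\widetilde{\mathbf Y}_v\widetilde{\mathbf Y}_v^*=\widetilde Z_v\widetilde Z_v^*+\Delta+\widetilde W\widetilde W^*$, where

$$\Delta=\widetilde Z_v(\Theta+\Theta^*+\Theta\Theta^*)\widetilde Z_v^*+\widetilde Z_v(I+\Theta)\widetilde W^*+\widetilde W(I+\Theta)^*\widetilde Z_v^*.$$

Hölder's inequality for Schatten norms gives

$$\|\Delta\|_2^2\le C\delta^2\{v\|U_v\|_2^2+xd(v)\}.$$

We have $-C\le\varphi[h_i,h_j]\le0$, and $y(y+z)\ge-z^2/4$ for real $y,z$. So the terms $\widetilde Z_v\widetilde Z_v^*+\Delta$ contribute at most $C\|\Delta\|_2^2$ to $xg'$.

For the remaining term, write $\varphi(h)=\int\widehat\varphi(y)e^{\mathrm iyh}dy$. Then

$$\varphi[h_i,h_j]=\int \mathrm iy\widehat\varphi(y)\int_0^1e^{\mathrm iy\theta h_i}e^{\mathrm iy(1-\theta)h_j}\,d\theta\,dy.$$

The contribution of $\widetilde W\widetilde W^*$ is thus an integral of traces $\operatorname{tr}(D_1\widetilde Z_v\widetilde Z_v^*D_2\widetilde W\widetilde W^*)$ with unitary $D_1,D_2$. It is at most $C\|\widetilde Z_v\|_2^2\|\widetilde W\|^2\le C\delta^2xd(v)$.

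Together with (A.2), these bounds give $g'\le C\delta^2(-vp'+d)$. Integration by parts gives $\int_0^w(-vp')\,dv\le\int_0^wp\le\mathcal I$ for $w\le u$. Therefore

$$g(w)\le\|1(N>x)Z\|_2^2+C\delta^2\mathcal I\qquad(w\le u).\tag{A.3}$$

*Step 5: decay of the residual.* Let $\Pi$ be an orthogonal projection of rank at most $r$ in the response space. Since $1\le3h+\varphi(h)$ on $[0,1]$,

$$d(v)\le\|Z(I-\Pi)\|_2^2+g(v)+3\sqrt r\,\|U_v\|_2.$$

By (A.2), $\int_{w/2}^w\|U_v\|_2^2\,dv\le32x\,d(w/2)$ for $w\le u$. Average the last display over $[w/2,w]$, and use the Cauchy–Schwarz inequality and (A.3). This gives

$$d(w)\le\|Z(I-\Pi)\|_2^2+\|1(N>x)Z\|_2^2+C\delta^2\mathcal I+C\{rx\,d(w/2)/w\}^{1/2}.$$

The last term is at most $d(w/2)/4+Crx/w$. Optimizing over $\Pi$, $r$ and $x$ yields

$$d(w)\le C\Phi(w)+C\delta^2\mathcal I+d(w/2)/4.$$

Integrating over $(0,u)$ gives $\mathcal I\le C\int_0^u\Phi+Cu\delta^2\mathcal I+\mathcal I/2$. For large $C_0$, this proves (a).

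*Step 6: proof of (b).* For $w\le u$, the identity $N_wP_w=0$ gives

$$NP_w\mathbf Y=\int_0^w\mathbf Y_v\,\mathbf Y^*(P_w-P_v)\mathbf Y\,dv.$$

The operators $\mathbf Y^*(P_w-P_v)\mathbf Y$ are positive semidefinite, and their traces integrate to $\operatorname{tr}(P_wN)\le T$. Let $\Pi=1(N>2T)$ and $z=\max_{w\le u}\|\Pi N^{1/2}P_w\mathbf Y\|_2$. Then

$$z\le T\max_{v\le u}\|\Pi N^{-1/2}\mathbf Y_v\|\le T\|\Pi N^{-1/2}\mathbf Y\|+z/2.$$

Finally, $\|\Pi N^{-1/2}\mathbf Y\|\le\delta+(2T)^{-1/2}\|\Pi Z\|_2$. ∎

### A.3 Probabilistic preliminaries

From now on $C$ may depend on $\alpha,A_0,a_0,b,c$. "With high probability" means outside an event whose probability is a prescribed small fraction of $\alpha$, for large $n$. Each proof uses a bounded number of such events, mostly obtained from Markov's inequality.

We use three standard facts.

**(F1)** If $\mathbf G$ has independent standard normal entries, then

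$$\mathbb E\|U\mathbf GV\|^2\le C(\|U\|^2\|V\|_2^2+\|U\|_2^2\|V\|^2).$$

This is Chevet's inequality (Gordon, 1985) combined with Gaussian concentration.

**(F2)** If $\mathbf G$ is $k\times l$ with $k\ge l$, its least singular value is at least $\sqrt k-\sqrt l-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Suppose a centered Gaussian vector has covariance of norm at most one and trace $z$. Its sample covariance has expected operator norm error at most $C\{(z/n)^{1/2}+z/n\}$ (Koltchinskii and Lounici, 2017).

Let $\mathcal N(\mu)=\sum_j\kappa_j/(\kappa_j+\mu)$. Condition (C1) gives

$$\sum_{i\ge j}\kappa_i\le Cj\kappa_j,\qquad\mathcal N(\kappa_j/z)\le Cjz^{1/a_0}\quad(z\ge1).\tag{A.4}$$

Let $\Omega(\mu)$ be the event $\Sigma+\mu I\preceq2(\widehat\Sigma+\mu I)$. These events increase with $\mu$. By (F3) applied to $(\Sigma+\mu I)^{-1/2}X$, the probability of $\Omega(\mu)$ tends to one when $\mathcal N(\mu)=o(n)$.

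Let $\boldsymbol\xi_j\in\mathbb R^n$ contain the sample values of $\xi_j$ divided by $\sqrt n$. Put $G_j=\sum_{i\ge j}\kappa_i\boldsymbol\xi_i\boldsymbol\xi_i^{\mathrm T}$, so that $G=G_1$. By the min–max principle, (F1) and (A.4),

$$\widehat\kappa_j\le\|G_j\|,\qquad\mathbb E\|G_j\|\le C\kappa_j(1+j/n).\tag{A.5}$$

Write $\mathbf Y=M+E$ for the signal and noise parts, and define

$$B_j\phi=\sum_{i\le j}\kappa_i^{-1/2}\langle f_i,\phi\rangle e_i.$$

Then $\mathbb E\|M-AB_j\|_2^2\le j^{-b}$ and $\mathcal L^{1/2}\le\|\Sigma^{1/2}(\Psi-B_j)\|_2+j^{-b/2}$.

**Lemma A.2.** *For $\mu=\kappa_j/2$, we have $\mathbb E\{1_{\Omega(\mu)}\,\mu\|1(\widehat\Sigma<\mu)B_j\|_2^2\}\le C/n$.*

*Proof.* Put $\Pi=1(\widehat\Sigma<\mu)$. Iterating $B_j=\widehat\Sigma\Sigma^{-1}B_j+(\Sigma-\widehat\Sigma)\Sigma^{-1}B_j$ gives

$$\Pi B_j=\sum_{l\ge0}\Pi\widehat\Sigma^l(\Sigma-\widehat\Sigma)\Sigma^{-l-1}B_j.$$

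The remainder after $l$ terms has norm at most $2^{-l}\|B_j\|_2$. On $\Omega(\mu)$ we have $\|\Pi(\Sigma+\mu I)^{1/2}\|^2\le4\mu$. Gaussian fourth moments give

$$\mathbb E\|(\Sigma+\mu I)^{-1/2}(\Sigma-\widehat\Sigma)\psi\|^2\le3\mathcal N(\mu)\langle\psi,\Sigma\psi\rangle/n.$$

So the $l$-th term, multiplied by $\mu^{1/2}1_{\Omega(\mu)}$, has mean squared norm at most

$$\frac{Cj}n\sum_{i\le j}\Big(\frac\mu{\kappa_i}\Big)^{2l+2}\|f_i\|^2\le\frac{C4^{-l}}n\sum_ii\|f_i\|^2\le\frac{C4^{-l}}n.$$

Here we used $j\kappa_j\le A_0i\kappa_i$ and $b>1$. Minkowski's inequality completes the proof. ∎

### A.4 Proof of Theorem 2.2(a)

Put $\rho=J^{-b}$, $\nu=\nu_\lambda(J)$, $T=r_J/\omega_J$ and $u=T/(C_1\rho)$, with $C_1\ge1$. The estimator uses $P_u$.

We have $1\le\nu\le n\rho$, so $J\le n$. Taking $m=J$ in (2.3) gives $r_JJ^b\le n$. Hence

$$J^b\le n^{c/(c+1)},\qquad r_J\le2n^{1/(c+1)}.\tag{A.6}$$

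These bounds hold for every $\lambda$, so $\kappa_{J_*}$ lies in the permitted range. For $\lambda$ in that range, (A.4) gives

$$\mathcal N\{1/(2T)\}\le Cn^{(c+1/a_0)/(c+1)}=o(n).$$

Thus $\Omega=\Omega\{1/(2T)\}$ holds with high probability.

*The noise.* Let $m=\lfloor\nu\rfloor$, and let $E_1$ be the projection of $E$ onto the first $m$ eigenvectors of $G$. Put $Z=M+E_1$, $R=E-E_1$ and $\delta=\|N^{-1/2}R\|$. Then $\mathbb E\|E_1\|_2^2\le m/n\le\rho$.

If $m=n$, then $\delta=0$. Otherwise, note that the eigenvalues of $N^{-1}$ are at most $\min(\widehat\kappa_j,\lambda)$. Applying (F1) conditionally on the predictors, and then (A.5), gives

$$\mathbb E\delta^2\le\frac Cn\Big(\omega_{m+1}+\frac1q\sum_{m<j\le n}\omega_j\Big)\le\frac Cn\max_{m<j\le n}\omega_j\Big(1+\frac jq\Big)\le\frac{C\nu}{nT}\le\frac{C\rho}T.$$

For the second inequality, sum the terms with $\omega_j=\lambda$ directly and use (A.4) for the rest. The third follows from (2.3), because $j>\nu$. We now fix $C_1$ so that $u\delta^2\le1/C_0$ with high probability.

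*The signal.* For $1\le j\le J$, put $\bar x_j=2/\kappa_j+1/\lambda\le3/\omega_J$. Then $1(N>\bar x_j)=1(G<\kappa_j/2)$. Lemma A.2 and $j^{-b}\ge\rho\ge1/n$ give

$$\mathbb E\{1_\Omega\|1(N>\bar x_j)Z\|_2^2\}\le Cj^{-b}.\tag{A.7}$$

Projecting onto the first $r_j$ eigenfunctions of $F$ shows that

$$\mathbb E\min_{\operatorname{rank}D\le r_j}\|Z-D\|_2^2\le Cj^{-b}.$$

For $v\le u$, take $j=\lfloor J(v/u)^{1/(2b)}\rfloor$. In $\Phi(v)$, use $(r,x)=(r_j,\bar x_j)$ if $j\ge1$, and $(r,x)=(0,\|N\|)$ otherwise. This gives

$$\mathbb E\{1_\Omega\Phi(v)\}\le C\rho(u/v)^{1/2}+C(T/v)(v/u)^{1/(2c)}.$$

Therefore $\int_0^u\Phi\le CT$ with high probability. By Theorem 2.1(a), with high probability,

$$\|A(\Psi-B_J)\|_2^2\le C\rho,\qquad\operatorname{tr}(P_uN)\le T',\tag{A.8}$$

where $T'\ge2T$ is a constant multiple of $T$. Since $\widehat K\le\lambda T'$, the bound on $\widehat K$ follows.

*New observations.* Let $\Pi=1\{\widehat\Sigma<1/(2T')\}$. Since $2T'\ge\bar x_J$, Theorem 2.1(b) and (A.7) give, with high probability,

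$$\|\Pi\Psi\|_2^2\le\|1(N>2T')N^{1/2}P_u\mathbf Y\|_2^2\le CT\rho.$$

Lemma A.2 gives $\|\Pi B_J\|_2^2\le C/(n\kappa_J)\le CT\rho$ with high probability. By (A.8), $\|(I-\Pi)(\Psi-B_J)\|_2^2\le CT\rho$. Thus $\|\Psi-B_J\|_2^2\le CT\rho$. On $\Omega$ we conclude that

$$\|\Sigma^{1/2}(\Psi-B_J)\|_2^2\le2\|A(\Psi-B_J)\|_2^2+T^{-1}\|\Psi-B_J\|_2^2\le C\rho.\qquad∎$$

### A.5 Proof of Theorem 2.2(b) and (c)

**Lemma A.3.** *Let $\mathbf Y=M+E$ and $M=M'+M''$. Suppose that $M'M'^*\preceq\gamma N$ with $\gamma>0$, and that $\|M''\|_2\le\|M\|_2/3$. Suppose that an orthogonal projection $\Pi$ satisfies $\Pi N\Pi\preceq xI$ and*

$$\|\Pi E\|_2\ge2\|M\|_2+3\{\gamma x\operatorname{rank}(\Pi E)\}^{1/2}.$$

*Then, for every $K$, the projection $P$ onto the first $K$ scores satisfies $\|P\mathbf Y-M\|_2\ge\|M\|_2/4$.*

*Proof.* Let $D=\|P\mathbf Y-M\|_2$, so that $D^2=\|(I-P)M\|_2^2+\|PE\|_2^2$. Put $u=1/(9\gamma)$.

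Suppose first that $s_k\le u$ for all $k\le K$. Then $\|M'^*t_k\|\le\|\mathbf Y^*t_k\|/3$ for these $k$, so $\|PM'\|_2\le(\|M\|_2+D)/3$. Hence

$$\|M\|_2\le D+(\|M\|_2+D)/3+\|M\|_2/3,$$

which is the claim.

Otherwise $P\succeq P_u$. Let $Q=u^{-1}\int_0^uP_v\,dv$ and $V=(I-Q)\mathbf Y$. By the Cauchy–Schwarz inequality and Lemma A.1,

$$VV^*\preceq u^{-1}\int_0^u\mathbf Y_v\mathbf Y_v^*\,dv\preceq9\gamma N.$$

Now $E=V+QE-(I-Q)M$. Multiply on the left by $\Pi$, and on the right by the projection onto the range of $(\Pi E)^*$. This gives

$$\|\Pi E\|_2\le3\{\gamma x\operatorname{rank}(\Pi E)\}^{1/2}+\|PE\|_2+\|M\|_2.$$

Thus $D\ge\|PE\|_2\ge\|M\|_2$. ∎

*The model.* Take $J=J(\lambda)+1$ for (b), and $J=J_*+1$ for (c). Let $r=r_J\le J$. By (A.6), $J=o(n)$.

Take a maximizing index in (2.3), using $\lambda=\kappa_J$ for (c). Divide it by four and round up. The result $m\le n/2$ satisfies

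$$\min\{m,\ r(\omega_m/\omega_J)(1+m/q)\}\ge nJ^{-b}/4.\tag{A.9}$$

For (c), this holds for all $\lambda$ simultaneously, by (2.4).

Let $\Gamma$ be $1/q$ times the projection onto $\zeta_1,\dots,\zeta_q$, and let

$$F=(\epsilon/r)^{1/2}\sum_{l\le r}\xi_{J+l}\zeta_{q+l},\qquad\epsilon=\epsilon_0J^{-b}.$$

Condition (C2) holds when $\epsilon_0\le2^{-c}$.

*The error on the sample.* Let $M''$ be the projection of $M$ onto the span of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$, and put $M'=M-M''$. Then $\mathbb E\|M''\|_2^2=\epsilon J/n$. Let $\Pi$ project onto the first $m$ eigenvectors of $G$. Then $nq\|\Pi E\|_2^2$ is chi-squared with $mq$ degrees of freedom.

By these facts, (F1), (F2) and (A.5), with high probability,

$$\epsilon/2\le\|M\|_2^2\le2\epsilon,\qquad\|M\|^2\le C\epsilon/r,\qquad\|M''\|_2\le\|M\|_2/3,$$

$$\|G_{J+1}\|\le C\kappa_J,\qquad\widehat\kappa_m\ge\kappa_m/16,\qquad\|\Pi E\|_2^2\ge m/(Cn).$$

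These events do not involve $\lambda$, and their constants do not involve $\epsilon_0$.

We have $N^{-1}\preceq\lambda I$, $N^{-1}\preceq G$ and $M'^*GM'=M'^*G_{J+1}M'$. So we may take $\gamma=C\epsilon\omega_J/r$ and $x=17/\omega_m$. Since $\operatorname{rank}(\Pi E)\le\min(m,q)$, (A.9) gives

$$\|M\|_2^2+\gamma x\operatorname{rank}(\Pi E)\le C\epsilon_0m/n.$$

For small $\epsilon_0$, Lemma A.3 therefore applies.

Now let $D=\|P\mathbf YS_\eta-M\|_2$. The signal and the noise occupy orthogonal invariant subspaces of $S_\eta$, so

$$D^2=\|PES_\eta\|_2^2+\|PMS_\eta-M\|_2^2.$$

If the $(q+1)$-th eigenvalue of $S_\eta$ is at least $1/2$, then $D\ge\|P\mathbf Y-M\|_2/2$. Otherwise $D\ge\|M\|_2/2$. In both cases $D\ge\|M\|_2/8\ge\sqrt\epsilon/12$.

*New observations.* Here $M=AB$ with $B=B_{2J}$. Also $\kappa_{4n}\|B\|_2^2\le\epsilon$ and $\mathcal L=\|\Sigma^{1/2}(\Psi-B)\|_2^2$.

By (F2), $G\succeq\kappa_{4n}I/4$ with high probability. The range of $\Psi$ lies in that of $A^*$, so

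$$\kappa_{4n}^{1/2}\|\Psi-B\|_2\le2\|A\Psi\|_2+\sqrt\epsilon\le CD.$$

Fix an integer $\ell\ge4$ and split $A$ at the index $\ell n$. By (F1), (A.5) and (C1), with high probability,

$$\|A\psi\|\le C\ell^{1/2}\|\Sigma^{1/2}\psi\|+C\ell^{(1-a_0)/2}\kappa_{4n}^{1/2}\|\psi\|\quad\text{for all }\psi,$$

where $C$ does not depend on $\ell$. Hence $D\le C(\ell\mathcal L)^{1/2}+C\ell^{(1-a_0)/2}D$. A large constant $\ell$ gives $\mathcal L\ge\epsilon/C$, simultaneously for all the tuning parameters concerned. ∎

### A.6 Proof of Theorem 2.3

(a) Use the same $\Gamma$ as in Section A.5. Fix $J$, and consider a rectangle of indices $(j,l)$ starting at $(1,1)$, of size $J\times\min(r_J,q)$ or $r_J\times q$. Take the larger one, with $D$ entries. Then

$$D/q\ge\tfrac12\min\{J,\ r_J(1+J/q)\}.$$

Let $\langle f_j,\zeta_l\rangle=\pm\theta$ on the rectangle and zero elsewhere, where

$$\theta^2=\min\{1/(8nq),\ 2^{-c}J^{-b}/D\}.$$

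All these signals satisfy (C2). Changing one sign gives Kullback–Leibler divergence $2(n+1)q\theta^2\le1/2$, and hence total variation distance at most $1/2$.

By Assouad's lemma (Tsybakov, 2009), for some sign pattern any estimator makes at least $D/4$ sign errors on average. It then makes at least $D/8$ errors with probability at least $1/7$. On that event, Bessel's inequality gives $\mathcal L\ge D\theta^2/8$.

Choose the least $J$ with $J^b\min\{J,r_J(1+J/q)\}\ge n$. Then $D\theta^2\asymp J^{-b}\asymp\min(\rho_n,\rho_{n,q})$.

(b) For a linear smoother, the conditional mean $\bar{\mathcal L}$ of $\mathcal L$ given the predictors depends on $\Gamma$ only through its trace. Apply (a) with $q=1$. By the conditional Markov inequality, some signal has $\bar{\mathcal L}\ge\rho_n/C$ with probability at least $1/14$.

Now replace the noise by one in (C3) with trace one. Given the predictors, $\mathcal L$ is the squared norm of a Gaussian vector, so its second moment is at most $3\bar{\mathcal L}^2$. The Paley–Zygmund inequality gives $\mathcal L\ge\bar{\mathcal L}/2$ with conditional probability at least $1/12$.

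(c) Take $J=\lceil n^{1/(b+1)}\rceil$, $\mu=\kappa_J/2$, $\Pi=1(G\ge\mu)$ and $\Psi=A^*G^{-1}\Pi\mathbf Y$. Then

$$\Psi-B_J=A^*G^{-1}\Pi(\mathbf Y-AB_J)-1(\widehat\Sigma<\mu)B_J.$$

On $\Omega(\mu)$, which holds with high probability, it follows that

$$\|\Sigma^{1/2}(\Psi-B_J)\|_2^2\le4\|\Pi(M-AB_J+E)\|_2^2+4\mu\|1(\widehat\Sigma<\mu)B_J\|_2^2.$$

Also $\mathbb E\operatorname{rank}\Pi\le J+\mu^{-1}\sum_{j>J}\kappa_j\le CJ$. With Lemma A.2, this gives $\mathcal L\le C(J^{-b}+J/n)$ with high probability. ∎

### A.7 Proof of Corollary 2.4

Put $\nu_*(J)=\nu_{\kappa_J}(J)$. By (2.4), this function is nondecreasing, and $J_*$ is the largest $J$ with $J^b\nu_*(J)\le n$.

(a) For $J\le n$,

$$\min\{J,\ r_J(1+J/q)\}\le\nu_*(J)\le A_0r_J(1+J/q).$$

The lower bound uses $m=J$. The upper bound uses $m\kappa_m\le A_0J\kappa_J$ for $m\ge J$. Solving for $J$ gives $\min(\rho_n,\rho_{n,q})/C\le J_*^{-b}\le C\rho_{n,q}$. Finally, $\rho_{n,q}\le2\rho_n$ when $q\ge q_n$.

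(b) If $r_J\le q$, the two bounds just given have the same order. If $r_J>q$, the two terms in (2.3) balance at $m\asymp J(r_J/q)^{1/a}$. Hence, up to truncation at $n$,

$$\nu_*(J)\asymp r_J+J\min\{r_J/q,\ (r_J/q)^{1/a}\}.$$

The truncation is inactive when $J^b\nu_*(J)\le n$ and $n$ is large. Solving $J^b\nu_*(J)\asymp n$ gives (b).

(c) In the same way, $\nu_\infty(J)\asymp(r_JJ^a)^{1/(a+1)}+J(r_J/q)^{1/a}$, which gives (c).

We also justify the remark after the corollary. Under (C1) alone, $\kappa_m/\kappa_J\ge A_0^{-1}(J/m)^{a_0}$ for $m\le J$. Restricting (2.3) to these $m$ gives

$$C\nu_\infty(J)\ge\min\{J,\ (r_JJ^{a_0})^{1/(a_0+1)}+J(r_J/q)^{1/a_0}\}.$$

For $q\ge q_n$, this yields the lower bound in (c) with $a=a_0$.

(d) Assume (2.5). For large $J$ and $m\ge LJ$,

$$r_J(\kappa_m/\kappa_J)(1+m/q)\le2Jm\kappa_m/\kappa_J\le2A_0LJ.$$

Thus $\nu_*(J)=O(J)$, and so $J_*^{-b}=O(\rho_n)$.

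Conversely, suppose that $J_*\ge\gamma n^{1/(b+1)}$ for all large $n$, where $0<\gamma\le1$. Fix an integer $L_0>2\gamma^{-b-1}$. For large $j$, take $n=\lceil(j/\gamma)^{b+1}\rceil$. Then $j\le J_*$, so

$$\nu_*(j)\le nj^{-b}<L_0j\le n.$$

Taking $m=L_0j$ in (2.3) gives $\kappa_{L_0j}\le qj^{-b/c}\kappa_j$. Iterating $k>c/b$ times gives (2.5) with $L=L_0^k$. ∎

### A.8 Proof of Proposition 3.1

Let $\lambda$ be the power of two in $[\kappa_{J_*},2\kappa_{J_*})$. By (F2) and (A.5), it is a candidate with high probability. Also $\nu_\lambda(J_*)\le2\nu_*(J_*)$, so $J(\lambda)\ge\max(1,\lfloor J_*/2\rfloor)$. By Theorem 2.2(a), some candidate has $\mathcal L\le CJ_*^{-b}$ with high probability.

Condition on the training sample. For large $n$ there are at most $n^3$ candidates. Up to a common term, the validation error of a candidate is $\mathcal L'-2V$. Here $\mathcal L'$ is the validation average of $\|\widehat F-F\|^2$, and $V$ is the validation average of $\langle\varepsilon,\widehat F-F\rangle$.

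When $\mathcal L>0$, the ratio $n\mathcal L'/\mathcal L$ is a convex combination of independent chi-squared variables with $n$ degrees of freedom. Hence $\mathcal L/2\le\mathcal L'\le2\mathcal L$ except with probability $2e^{-n/C}$. Given the validation predictors, $V$ is centered normal with variance at most $\mathcal L'/n$.

A union bound gives $|V|\le C(\mathcal L\log n/n)^{1/2}$ for all candidates, with high probability. The selected candidate therefore has loss at most $C(\min\mathcal L+\log n/n)$. By (A.6), $\log n/n=o(J_*^{-b})$. ∎
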